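# RECYCLED CONVEX AUGMENTATION KEEPS ITS GAIN ONLY BELOW A CRITICAL SYNTHETIC SHARE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Tuned SMOTE produces a distribution that is closer to the population, in Wasserstein distance, than the $n$ real points it starts from. We ask whether this better distribution is also a better input for SMOTE. Suppose that each generation is built from a share $\lambda$ of the previous output and a share $1-\lambda$ of the real sample. For Lipschitz densities on the torus, in every dimension $d\ge3$ and at every arity, we find an explicit critical share $\lambda_c<1$. Below it, the tuned rate holds for all generations at once, up to logarithms. Above it, the noise of the original sample grows exponentially, and within $O(\log n)$ generations the output is polynomially worse than the sample. We prove this second statement when the density is uniform or the number of neighbours is $O(n^{2/(d+2)})$. For pairs in dimension three, $\lambda_c\approx0.77$. Both statements follow from one law for general recycling schedules. The same law shows that keeping all past data does not stabilise SMOTE.

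## 1 INTRODUCTION

SMOTE (Chawla et al., 2002) draws synthetic points between a real point and its nearest neighbours. Its theory covers the convergence of a synthetic point (Kamalov et al., 2026) and the risk of classifiers trained on the output (Xia & Klusowski, 2026), and is surveyed by Intharah et al. (2026). Our starting point is Anonymous (2027), cited below as [TCA]. That paper proves that mixing $K$ points with a tuned number $k$ of neighbours beats the rate $n^{-1/d}$ of the sample in $W_1$. It also proves that a training set inherits the faster rate only if its share of real data tends to zero. All of these results concern one application of SMOTE to real data.

Generators trained on their own output are studied under the name of model collapse (Shumailov et al., 2024; Alemohammad et al., 2024). Bertrand et al. (2024) linearise the retraining map of a parametric model and show that a large enough real share suffices for stability. Fu et al. (2024) give upper bounds for kernel estimators and diffusion models. If all generations are kept, the error of regular parametric models stays within a constant factor of its initial value (Gerstgrasser et al., 2024; Dey & Donoho, 2024), although specially constructed likelihood models can still fail (Barzilai & Shamir, 2025).

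The mechanism closest to ours appears in opinion dynamics, where nearby agents average their positions (Deffuant et al., 2000). The uniform state of such models is linearly unstable. Pineda et al. (2009) use a linear analysis to locate the rate of random resetting that suppresses the instability, and Garnier et al. (2017) use one to predict when clusters appear. We borrow this idea, together with the usual bootstrap from linear to nonlinear instability (Guo & Strauss, 1995). Neither applies directly here. The input is atomic, every generation has singular parts, the nearest-neighbour rule is discontinuous, and the neighbourhoods shrink with $n$.

We determine how the error of SMOTE evolves under recycling, and make three contributions.

**A sharp threshold.** There is an explicit constant $\Lambda>1$, depending only on $d$ and $K$, such that the critical synthetic share is $1/\Lambda$. Above it we find the generation at which the gain is lost, including its leading constant (Theorem A).

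**A law for general schedules.** Let $N_t$ be the number of mixing steps behind a random training point of generation $t$. The sampling noise is multiplied by $\mathbf E\Lambda^{N_t}$ (Theorem B). When all data are kept, this factor grows as $t^{\Lambda-1}$ (Corollary 3.1).

**Mixing versus kernel smoothing.** In a single pass the two can attain the same rate. Under recycling, a kernel pays for the mean of $N_t$ and mixing pays for an exponential moment (Section 5).

## 2 SETUP

Let $d\ge3$, $K\ge2$ and $\bar\kappa:=\min(K-1,d-2)$. Let $\hat\mu_n$ be the empirical measure of $n$ independent draws from $\mu_0$. We identify a measure on $\mathbb T^d$ with its periodic lift to $\mathbb R^d$. Balls are closed.

**Assumption 1.** The distribution $\mu_0$ on $\mathbb T^d$ has a Lipschitz density $f$ that is bounded away from zero, and $n^a\le k\le n^{1-a}$ for a fixed $a>0$.

We write
$$q:=k/n,\qquad h:=q^{1/d},\qquad r:=k^{-1/(d-\bar\kappa)},\qquad \ell:=\log n .$$
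Here $h$ is the size of a neighbourhood, and $hr$ is the fluctuation bound of [TCA]. The sample has error of order $n^{-1/d}=hk^{-1/d}$. "With high probability" means with probability $1-O(1/\ell)$.

**Definition 2.1 (SMOTE applied to a measure).** Given $M$ and $x$, take the smallest ball around $x$ of $M$-mass at least $q$. Let $\chi_M(x,\cdot)$ equal $1$ in its interior and $0$ outside it. On its boundary, let it be a constant in $[0,1]$ such that $\int\chi_M(x,z)M(dz)=q$. Draw $x_1\sim M$, draw $x_2,\dots,x_K$ independently from $\chi_M(x_1,\cdot)M/q$, and draw $U\sim\mathrm{Dir}(1,\dots,1)$. Then $\mathcal SM$ is the distribution of $U\cdot x:=\sum_iU_ix_i$.

Thus $\mathcal S\hat\mu_n$ is $k$-NN SMOTE without sample splitting. Partners are drawn with replacement, and a point counts among its own neighbours.

**Definition 2.2 (Recycling).** A *schedule* consists of deterministic weights $p_t,p_{t,s}\ge0$ with $p_t+\sum_{s<t}p_{t,s}=1$. The training distributions $M_t$ and the synthetic distributions $\nu_t$ are
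$$M_t:=p_t\hat\mu_n+\sum_{0\le s<t}p_{t,s}\nu_s,\qquad \nu_t:=\mathcal SM_t,\qquad t\ge0. \tag{1}$$
The *lineage* $t=s_0>s_1>\dots>s_{N_t}$ is the Markov chain that moves from $s$ to $s'$ with probability $p_{s,s'}$ and stops with probability $p_s$. We call $N_t$ the *depth* and write $\mathbf E$ for expectation over the lineage.

The *fixed-share* schedule is $M_t=(1-\lambda)\hat\mu_n+\lambda\nu_{t-1}$ for $t\ge1$. The *accumulating* schedule is $M_t=(\hat\mu_n+\nu_0+\dots+\nu_{t-1})/(t+1)$. Synthetic distributions are passed on exactly, so the real sample is the only source of randomness.

To define $\Lambda$, let $Z_0,Z_2,\dots,Z_K$ be uniform on the unit ball and independent of each other and of $U$. Put $Y:=\sum_{i\ge2}U_iZ_i$. Let $Y^\circ$ be the same sum with $Z_2$ replaced by an independent uniform point of the unit sphere. Set
$$L:=\mathrm{law}(Y)+(K-1)\big[\mathrm{law}(Y-Z_2)-\mathrm{law}(Y^\circ+Z_0)\big],$$
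$$m(\xi):=\int e^{i\xi\cdot y}L(dy),\qquad \Lambda:=\max_\xi|m(\xi)|. \tag{2}$$
Proposition 4.1 shows that $\Lambda>1$.

## 3 MAIN RESULTS

Our lower bounds assume that sampling noise is at least comparable to the variation of $f$ across a neighbourhood:
$$f\text{ is constant},\qquad\text{or}\qquad k\le 2n^{2/(d+2)}. \tag{3}$$

**Theorem A (The critical share).** *Under Assumption 1, consider the fixed-share schedule with $\lambda\in[0,1]$, and put $\lambda_c:=1/\Lambda$. There is a constant $C$, depending only on $d,K,f,a$ and $\lambda$, for which the following hold.*

*(i) If $\lambda<\lambda_c$, then with high probability*
$$\sup_{t\ge0}W_1(\nu_t,\mu_0)\le\ell^C(hr+h^2). \tag{4}$$

*(ii) If $\lambda>\lambda_c$ and (3) holds, there are integers $t_n=\dfrac{\log k}{2\log(\lambda\Lambda)}-O(\log\log n)$ such that for each $t\le t_n$, with high probability,*
$$\ell^{-C}hk^{-1/2}(\lambda\Lambda)^t\;\le\;W_1(\nu_t,\mu_0)\;\le\;\ell^C\big(hr+hk^{-1/2}(\lambda\Lambda)^t\big). \tag{5}$$
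*Moreover $W_1(\nu_{t_n},\mu_0)\ge\ell^{-C}h$ with high probability.*

The rule of [TCA] is $k=\lceil n^{(d-\bar\kappa)/(2d-\bar\kappa)}\rceil$. With this rule, (4) extends the rate $n^{-2/(2d-\bar\kappa)}$ of that paper from the first generation to all generations, up to logarithms.

When $K\ge d-1$, which includes pairs in dimension three, the rule satisfies (3) and $r=k^{-1/2}$. The two sides of (5) then agree, and the error is $n^{-2/(d+2)}(\lambda\Lambda)^t$ up to logarithms. It climbs to $n^{-1/(d+2)}$, the square root of the tuned rate.

At any arity, (5) shows that the output falls behind the real sample at generation
$$\Big(\frac12-\frac1d+o(1)\Big)\frac{\log k}{\log(\lambda\Lambda)} .$$
By Corollary 3.1 of [TCA], a training set needs $\lambda\to1$ to improve on the rate of the sample. Such shares lie above $\lambda_c$.

Theorem A is a case of the next result. Put
$$A_t:=\mathbf E\Lambda^{N_t},\qquad \delta:=k^{-1/2}+\mathrm{Lip}(f)\,h .$$

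**Theorem B (General schedules).** *Under Assumption 1, fix $\varepsilon\in(0,1)$. There is a constant $C$, depending only on $d,K,f,a$ and $\varepsilon$, with the following property. Take a schedule and a horizon $T\le\infty$, which may depend on $n$, such that for $t\le T$*
$$A_t\text{ is nondecreasing},\qquad \mathbf E(\Lambda+\varepsilon)^{N_t}\le n^{1/\varepsilon},\qquad \delta A_t\le\ell^{-C}. \tag{6}$$

*(i) With high probability, $W_1(\nu_t,\mu_0)\le\ell^Ch(r+\delta A_t)$ for all $t\le T$.*

*(ii) Let (3) hold, and let $t\le T$ satisfy $\max_\xi|\mathbf E\,m(\xi)^{N_t+1}|\ge\varepsilon A_t$. Then with high probability $W_1(\nu_t,\mu_0)\ge\ell^{-C}hk^{-1/2}A_t$. For $K=2$ the condition on $t$ always holds.*

**Corollary 3.1 (Accumulation does not stabilise SMOTE).** *Let $K=2$, let Assumption 1 and (3) hold, and use the accumulating schedule. For a suitable $C$ and each $1\le t\le\ell^{-C}k^{1/(2\Lambda-2)}$, the bounds (5) hold with high probability with $t^{\Lambda-1}$ in place of $(\lambda\Lambda)^t$.*

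**Proof ideas.** At scale $h$ the population is nearly flat, and the formal derivative of $\mathcal S$ at a flat measure is convolution with $L$. The difficulty is that $M_t-\mu_0$ is not small in total variation, so the quadratic terms are not obviously negligible.

We trace each synthetic point back through its parent of largest weight until we reach a real point. Once the other parents and the weights are fixed, the synthetic point is an affine function of that real point. Uniform deviation bounds for the sample therefore transfer to every generation, even on very thin sets (Lemma B.1). This gives a remainder of order strictly higher than one (Lemma C.1), and an induction over generations finishes the proof.

## 4 THE AMPLIFICATION CONSTANT

The three terms of $L$ describe what extra mass does. It acts as a base, it acts as a partner, and it displaces the farthest neighbour of nearby bases.

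**Proposition 4.1.** *The function $m$ is real and radial, and $|m(\xi)|\le C|\xi|^{-1/2}$. Moreover:*

*(i) $\Lambda>1$, because*
$$m(\xi)=1+\frac{K-1}{(K+1)(d+2)}\Big(1+\frac2{dK}\Big)|\xi|^2+O(|\xi|^4). \tag{7}$$

*(ii) The power $L^{*j}$ is supported in $B(0,2j)$ and has total variation at most $C(1+j)^{d/2}\Lambda^j$.*

*(iii) If $K=2$, then $m\ge-1$, and hence $\Lambda=\max m$.*

*Proof.* The measure $L$ is invariant under orthogonal maps and is supported in $B(0,2)$. The characteristic function $g$ of $Z_0$ satisfies $|g(\xi)|\le C|\xi|^{-1/2}$. Given $U$, the three terms of $m$ contain the factors $g(U_2\xi)$, $g((1-U_2)\xi)$ and $g(\xi)$ respectively. Since $U_2^{-1/2}$ and $(1-U_2)^{-1/2}$ are integrable, the decay follows.

(i) Put $\alpha=\mathbb EU_2^2=2/(K(K+1))$ and $v=1/(d+2)$. One coordinate of $Y$ has second moment $(K-1)\alpha v$. For $Y-Z_2$ we add $(1-2/K)v$ to this, and for $Y^\circ+Z_0$ we add $v+2\alpha v/d$. The second moment of a coordinate under $L$ is therefore $(K-1)v(\alpha-2/K-2\alpha/d)$. Multiplying by $-1/2$ gives the coefficient in (7).

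(ii) For $j\ge d+1$ we have $\|m^j\|_2\le\Lambda^{j-d-1}\|m^{d+1}\|_2\le C\Lambda^j$. Apply Plancherel's theorem, and then Cauchy–Schwarz on $B(0,2j)$. Smaller $j$ only affect $C$.

(iii) For pairs, $m(\xi)=2\,\mathbb Eg(U_2\xi)-g(\xi)\,\mathbb Ee^{i\xi\cdot Y^\circ}$. The second term has modulus at most one. A coordinate of $Z_0$ is a mixture of uniform variables on intervals $[-w,w]$. Hence $\mathbb Eg(U_2\xi)$ is a mixture of the positive numbers $\mathrm{Si}(w|\xi|)/(w|\xi|)$, where $\mathrm{Si}$ is the sine integral. ∎

The coefficient in (7) is the $k$-NN bias constant of [TCA]. Its sign means that SMOTE acts on long waves as a backward heat equation. In one pass this costs only $h^2$. Under recycling it amplifies waves whose length is comparable to $h$.

For pairs in dimension three, with $\zeta=|\xi|$,
$$m=(3-g)\,\frac{\mathrm{Si}(\zeta)}{\zeta}-g,\qquad g=\frac{3(\sin\zeta-\zeta\cos\zeta)}{\zeta^3}.$$
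As $d\to\infty$ with $\zeta=|\xi|/\sqrt d$, the function $m$ for pairs tends to $(2-e^{-\zeta^2/2})\int_0^1e^{-u^2\zeta^2/2}du$.

Table 1: Numerical values of (2) for pairs. No proof uses them.

| | $d=3$ | $d=5$ | $d\to\infty$ |
|---|---|---|---|
| amplification $\Lambda$ | 1.29 | 1.27 | 1.22 |
| critical share $\lambda_c$ | 0.77 | 0.79 | 0.82 |

## 5 MIXING VERSUS KERNEL SMOOTHING

Replace $\mathcal S$ in (1) by convolution with a Gaussian $\mathcal N_\sigma$. Then $\nu_t=\hat\mu_n*\mathbf E\,\mathcal N_\sigma^{*(N_t+1)}$. Convolution contracts $W_1$, so
$$W_1(\nu_t,\mu_0)\le W_1(\hat\mu_n*\mathcal N_\sigma,\mu_0*\mathcal N_\sigma)+(1+\mathbf EN_t)\,W_1(\mu_0*\mathcal N_\sigma,\mu_0).$$
For $f\in C^1$ and $\sigma=n^{-1/(d+2)}$, both distances on the right have mean $O(n^{-2/(d+2)})$, by Lemma D.5 of [TCA]. A kernel therefore keeps its rate for ever at every $\lambda<1$, and loses at most a factor $\log t$ under accumulation. For SMOTE, Theorem A and Corollary 3.1 show that both properties fail.

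## 6 LIMITATIONS AND CONCLUSION

We work on the torus, keep the neighbourhood mass $q$ fixed, and do not treat finite synthetic samples. The results are asymptotic, and the logarithmic factors are not optimised. The lower bounds need (3), so they do not cover a non-constant density at the larger $k$ that [TCA] prescribes for $K<d-1$. We do not treat $\lambda=\lambda_c$. We follow the growth until the error is within logarithms of $h$, and do not describe later generations.

The output of tuned SMOTE is closer to the population than its input, but it carries an amplified copy of the input's noise at the neighbourhood scale. A real share above $1-1/\Lambda$ keeps this noise under control for ever, and a smaller share does not.

## REFERENCES

S. Alemohammad et al. Self-consuming generative models go MAD. *ICLR*, 2024.

Anonymous. Tuned convex augmentation beats the sample it is built from. Submitted to *ICLR*, 2027. [TCA]

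D. Barzilai and O. Shamir. When models don't collapse: On the consistency of iterative MLE. *NeurIPS*, 2025.

Q. Bertrand, A. J. Bose, A. Duplessis, M. Jiralerspong, and G. Gidel. On the stability of iterative retraining of generative models on their own data. *ICLR*, 2024.

S. Boucheron, O. Bousquet, and G. Lugosi. Theory of classification: A survey of some recent advances. *ESAIM: Probability and Statistics*, 9, 2005.

N. V. Chawla, K. W. Bowyer, L. O. Hall, and W. P. Kegelmeyer. SMOTE: Synthetic minority over-sampling technique. *JAIR*, 16, 2002.

G. Deffuant, D. Neau, F. Amblard, and G. Weisbuch. Mixing beliefs among interacting agents. *Advances in Complex Systems*, 3, 2000.

A. Dey and D. Donoho. Universality of the $\pi^2/6$ pathway in avoiding model collapse. arXiv preprint, 2024.

S. Fu, S. Zhang, Y. Wang, X. Tian, and D. Tao. Towards theoretical understandings of self-consuming generative models. *ICML*, 2024.

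J. Garnier, G. Papanicolaou, and T.-W. Yang. Consensus convergence with stochastic effects. *Vietnam Journal of Mathematics*, 45, 2017.

M. Gerstgrasser et al. Is model collapse inevitable? Breaking the curse of recursion by accumulating real and synthetic data. *COLM*, 2024.

P. W. Goldberg and M. R. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18, 1995.

Y. Guo and W. A. Strauss. Instability of periodic BGK equilibria. *Communications on Pure and Applied Mathematics*, 48, 1995.

T. Intharah, P. Makjaroen, K. Thawarorit, and S. Chaingam. SMOTE 25 years of magic. arXiv:2611.34511, 2026.

F. Kamalov, H. Sulieman, and W. Pedrycz. Theoretical convergence of SMOTE-generated samples. arXiv:2601.01927, 2026.

M. Pineda, R. Toral, and E. Hernández-García. Noisy continuous-opinion dynamics. *Journal of Statistical Mechanics*, P08001, 2009.

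I. Shumailov et al. AI models collapse when trained on recursively generated data. *Nature*, 631, 2024.

E. Xia and J. M. Klusowski. Classification imbalance as transfer learning. arXiv:2601.10630, 2026.

## APPENDIX

Section A fixes notation and records what we need from the sample. Sections B and C prove the two main lemmas, and Section D proves the theorems.

## A LOCAL FRAMES AND THE SAMPLE

We work under the hypotheses of Theorem B, with $n$ large. Constants $c,C$ depend only on $d,K,f,a,\varepsilon$. We write $x\lessapprox y$, or $x=\tilde O(y)$, for $|x|\le\ell^Cy$. These hidden exponents never depend on the exponent in (6), which is chosen last. A *bounded* set is one of diameter at most a constant.

Put $J:=\lceil\ell^2\rceil$. The second condition in (6) gives
$$\mathbf E\big[(1+N_t)^{d+1}\Lambda^{N_t};\,N_t>J\big]\le1/n. \tag{8}$$

**Frames.** Let $\omega_d$ be the volume of the unit ball, and let $\rho_0(x_0):=(q/(\omega_df(x_0)))^{1/d}\asymp h$. The *frame at $x_0$* moves $x_0$ to the origin, divides lengths by $\rho_0(x_0)$ and divides masses by $q$.

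In a frame, neighbourhoods have mass $1$ and sample points have mass $1/k$. The flat measure $\gamma:=\mathrm{Leb}/\omega_d$ gives mass $1$ to unit balls. On the *window* $B(0,\ell^4)$ we have $d\mu_0/d\gamma=1+O(\ell^4\delta)$.

**The sample.** Call a set *simple* if it is a Boolean combination of at most $c_0$ polynomial inequalities of degree at most $c_0$. Here $c_0=c_0(d,K)$ is large enough to cover the finitely many semi-algebraic families used below. Intersections of a simple set with at most $KJ$ balls form a class of VC dimension $\tilde O(1)$ (Goldberg & Jerrum, 1995). So do the projections to the torus of those of small diameter.

We use the relative Vapnik–Chervonenkis inequality (Boucheron et al., 2005, Theorem 5.1). For a class of VC dimension $V$, with probability at least $1-1/n$, every set $E$ of the class satisfies
$$|\hat\mu_n(E)-\mu_0(E)|\le C\sqrt{\mu_0(E)V\ell/n}+CV\ell/n .$$
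We work on this event. In every frame, for all such intersections $E$ inside the window,
$$|\hat\mu_n(E)-\gamma(E)|\lessapprox\delta\gamma(E)+\sqrt{\gamma(E)/k}+1/k. \tag{9}$$

**Discrepancy.** In the original units, let $\mathcal B$ be the class of intersections of at most $K$ balls such that the intersection has diameter at most $10\max\rho_0$. Put
$$D(M):=q^{-1}\sup_{E\in\mathcal B}|M(E)-\mu_0(E)| .$$
We say that $H(t,\eta)$ holds if $\ell^4\delta\le\eta\le\ell^{-3}$ and $D(M_s)\le\eta$ for all $s\le t$.

Assume $H(t,\eta)$, fix a frame, and let $s\le t$. Everywhere in space, neighbourhood radii are at most $C$, and $M_s$ and $\nu_s$ give mass at most $C$ to unit balls. In the window, $|M_s(E)-\gamma(E)|\le C\eta$ for $E\in\mathcal B$. Applying this to balls gives radii $\rho_\pm=1\pm C\eta$ such that
$$1\{|z-x|\le\rho_-\}\le\chi_{M_s}(x,z)\le1\{|z-x|\le\rho_+\}\qquad\text{for }|x|\le\ell^4/2. \tag{10}$$

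## B FOLLOWING THE HEAVIEST PARENT

**Lemma B.1.** *Assume $H(t,\eta)$. In every frame, every bounded simple set $E\subset B(0,2\ell^3)$ satisfies*
$$|M_t(E)-\gamma(E)|\lessapprox\eta\gamma(E)+\sqrt{\gamma(E)/k}+1/k. \tag{11}$$

*Proof.* All points that matter below lie within $CJ$ of $E$, and so well inside the window.

**Step 1: one mixing step.** Let $T_\rho$ be the set of tuples $x$ with $|x_l-x_1|\le\rho$ for all $l$. Let $du$ be the uniform probability on the weight simplex, and let $\Delta_i$ be the part where $u_i$ is largest. For $M=M_s$ with $s\le t$, define a positive linear operator on measures by
$$G^s_\rho\sigma:=\sum_{i=1}^K\int_{\Delta_i}du\int_{T_\rho}\delta_{u\cdot x}\;\sigma(dx_i)\prod_{l\ne i}M(dx_l).$$
We call the points $x_l$ with $l\ne i$ the *companions*. By (10),
$$G^s_{\rho_-}M_s\le\nu_s\le G^s_{\rho_+}M_s. \tag{12}$$

Fix $i$, $u\in\Delta_i$ and $\rho\le5/2$, and take $\sigma=\gamma$. The inner integral then has $\gamma$-density $u_i^{-d}M^{\otimes(K-1)}(S_y)$ at $y$. Here $S_y$ is the set of companions for which the tuple completed by $x_i=(y-\sum_{l\ne i}u_lx_l)/u_i$ lies in $T_\rho$.

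All these companions lie in $B(y,2\rho)$. Each section of $S_y$ in one companion is an intersection of at most $K$ balls. We may therefore replace $M$ by $\gamma$ in one companion at a time, at a total cost $O(\eta)$. Also $u_i\ge1/K$. When $M=\gamma$, translation invariance shows that the density is $\rho^{d(K-1)}$. So for each fixed $(i,u)$ the density is
$$\rho^{d(K-1)}+O(\eta). \tag{13}$$

**Step 2: chains of steps.** Let $\mathcal G$ be a product of $N\le J$ operators $G^s_\rho$, all with $\rho=\rho_+$ or all with $\rho=\rho_-$. By (13) and positivity,
$$\mathcal G\gamma(E)=(1+O(J\eta))\,\gamma(E). \tag{14}$$

Let $\theta$ list the slots, weights and companions of all $N$ steps. Let $\Theta$ be the product measure against which they are integrated. Given $\theta$, a starting point $y_0$ moves by $y_j=a_jy_{j-1}+b_j$, where $a_j$ is the largest weight of step $j$.

Let $E_\theta$ be the set of $y_0$ for which all $N$ tuples lie in $T_\rho$ and $y_N\in E$. Then
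$$\mathcal G\sigma(E)=\int\sigma(E_\theta)\,\Theta(d\theta).$$
The set $E_\theta$ is bounded. It is a homothetic copy of $E$ intersected with at most $KJ$ balls, so (9) applies to it. The measure $\Theta$ depends on the sample, which is harmless because (9) is uniform.

**Step 3: the relevant parameters have bounded mass.** We claim that
$$\Theta\{\theta:E_\theta\ne\emptyset\}\le C. \tag{15}$$

Put $\pi_j:=a_1\cdots a_j$ and $\pi_0:=1$. Suppose $y_0\in E_\theta$, and start instead from any point of $B(y_0,1)$. The $j$-th tuple then lies in $T_{\rho+\pi_{j-1}}$, and the endpoint lies within distance $1$ of $E$. The starting points that satisfy these relaxed constraints therefore have $\gamma$-mass at least $1$.

Integrate this mass over the companions, with slots and weights fixed, applying (13) at each step. Then average over the weights. The left side of (15) is at most
$$C\,\mathbb E\prod_{j=1}^N\big((\rho_++\pi_{j-1})^{d(K-1)}+C\eta\big)\le Ce^{CJ\eta}\;\mathbb E\exp\Big(C'\sum_{j\ge0}\pi_j\Big),$$
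where the $a_j$ are now independent copies of $\max_iU_i<1$.

Choose $\vartheta<1$ such that $p:=\mathbb P(a_1>\vartheta)<e^{-C'}$. Group the indices $j$ by the number of factors of $\pi_j$ that are at most $\vartheta$. This gives $\sum_j\pi_j\le\sum_{i\ge0}\vartheta^i\tau_i$, where the $\tau_i$ are independent and $\mathbb P(\tau_i>j)=p^j$. We have $\log\mathbb Ee^{v\tau_i}\le Cv$ for $0\le v\le C'$, so the last expectation is finite. Since $J\eta\le1$, this proves (15).

Combining (9), (14), (15) and Cauchy–Schwarz shows that $\mathcal G\hat\mu_n(E)$ satisfies the bound (11) in place of $M_t(E)$.

**Step 4: summing over lineages.** Substitute (12) into (1) repeatedly, for at most $J$ steps. This places $M_t(E)$ between two averages over lineages. A lineage of depth at most $J$ contributes a term $\mathcal G\hat\mu_n(E)$, which Step 3 controls. A longer lineage contributes a term $\mathcal G\nu_s(E)$ with $s<t$, which is at most $C$ by (15). By (8), the longer lineages have total weight at most $1/n$. ∎

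## C LINEARISATION

**Lemma C.1.** *Assume $H(t,\eta)$ and put $\beta:=1/(16d)$. In every frame, the remainder*
$$R_t:=\nu_t-\gamma-L*(M_t-\gamma)$$
*satisfies $|R_t(E)|\lessapprox\eta^{1+\beta}$ for all $E\in\mathcal B$ contained in $B(0,\ell^3)$.*

*Proof.* Write $M=M_t$, $\sigma=M-\gamma$ and $w=\eta^{1/(8d)}$. Since $k^{-1/2}\le\eta$, Lemma B.1 gives, for bounded simple sets $E'$ near $E$,
$$|\sigma(E')|\lessapprox\eta\big(\sqrt{\gamma(E')}+\eta\big). \tag{16}$$
Suppose that $E'$ is a bounded intersection of at most $2K$ balls, and that $\Psi$ oscillates by at most $\omega$ on each cube of a grid of side $w'\le1$. Replacing $\Psi$ by a constant on each cube gives
$$\Big|\int_{E'}\Psi\,d\sigma\Big|\lessapprox\omega+(w')^{-d}\,\eta\,\sup|\Psi|. \tag{17}$$

Put $b(x):=\sigma(B(x,1))$ and write
$$\chi_M(x,\cdot)M=1_{B(x,1)}M+\Gamma_x .$$
The measure $\Gamma_x$ has one sign and total mass $-b(x)=O(\eta)$. It is carried by the shell $\rho_-\le|z-x|\le\rho_+$. Insert this decomposition for each of the $K-1$ partners in $\nu_t(E)$ and expand. Only tuples within a bounded distance of $E$ contribute. Terms with two or more factors $\Gamma$ are $O(\eta^2)$.

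**Step 1: the term without $\Gamma$.** This term is $\int M^{\otimes K}\{x\in T_1:u\cdot x\in E\}\,du$. Expand $M=\gamma+\sigma$. The part with no $\sigma$ equals $\gamma(E)$. The parts with one $\sigma$ sum to
$$\big([\mathrm{law}(Y)+(K-1)\,\mathrm{law}(Y-Z_2)]*\sigma\big)(E).$$

Consider a part with $\sigma$ in two slots $i\ne l$. Fix $u$ and the other points, whose measures have bounded total variation. The constraints that do not involve $x_i$ restrict $x_l$ to an intersection $E'$ of balls, which we may take to be bounded.

The remaining constraints restrict $x_i$ to an intersection of unit balls with a homothetic copy of $E$. Let $\Psi(x_l)$ be the $\sigma$-mass of this set. When $x_l$ moves within a cube of side $w$, each of these convex sets is translated by at most $Cw/u_i$. Their intersection therefore changes by volume at most $Cw/u_i$.

By (16), $\Psi=\tilde O(\eta)$, and its oscillation on such a cube is $\tilde O(\eta\sqrt{w/u_i}+\eta^2)$. Apply (17) and integrate over $u$, using that $u_i^{-1/2}$ is integrable. The part is $\tilde O(\eta\sqrt w+w^{-d}\eta^2)=\tilde O(\eta^{1+\beta})$.

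**Step 2: $\Gamma_x$ is nearly isotropic.** The measure $|\Gamma_x|$ is a mixture of restrictions of $M$ to shells $\{z:|z-x|\in I\}$, where $I\subset[\rho_-,\rho_+]$ is an interval, possibly empty or a single point. Each such shell has $\gamma$-mass $O(\eta)$.

Cut the unit sphere into $O(w^{-2d})$ pieces $\Sigma$ by a grid of side $w^2$. Let $|\Sigma|$ denote normalised area. By (16), a shell and each of its sectors have $\sigma$-mass $\tilde O(\eta^{3/2})$. Since $\gamma$ is isotropic,
$$|\Gamma_x|\Big\{z:\frac{z-x}{|z-x|}\in\Sigma\Big\}=|b(x)|\,|\Sigma|+\tilde O(\eta^{3/2}). \tag{18}$$

**Step 3: the terms with one $\Gamma$.** There are $K-1$ equal terms, so put $\Gamma$ in slot $2$. By (16), replacing $M$ by $\gamma$ in slots $3,\dots,K$ costs $\tilde O(\eta^2)$. The resulting measure is $\Xi^--\Xi^+$, where the positive measure $\Xi^\pm$ comes from the bases with $\pm b>0$.

Let $0\le\varphi\le1$ be supported within distance $1$ of $E$, with Lipschitz constant at most $1/w$. Write $b^\pm$ for the positive and negative parts of $b$. By (18),
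$$\Xi^\pm(\varphi)=\int b^\pm(x)\,\mathbb E\varphi(x+Y^\circ)\,M(dx)+\tilde O\big(\eta w+w^{-2d}\eta^{3/2}\big).$$
By (16), the integrand oscillates by $\tilde O(\eta w)$ on cubes of side $w^2$. So (17) replaces $M(dx)$ by $\gamma(dx)$ at a cost $\tilde O(\eta w+w^{-2d}\eta^2)$. As $w^{-2d}=\eta^{-1/4}$, all these errors are $\tilde O(\eta w)$.

Now bound $1_E$ above and below by two such functions that differ only within distance $w$ of $\partial E$. Since $E$ is convex and $b=O(\eta)$, their main terms differ by $O(\eta w)$. Because $\Xi^\pm$ is positive, the formula therefore holds for $\varphi=1_E$. Finally $b\,\gamma=\mathrm{law}(Z_0)*\sigma$, so
$$(\Xi^--\Xi^+)(E)=-\big(\mathrm{law}(Y^\circ+Z_0)*\sigma\big)(E)+\tilde O(\eta w).$$
Together with Step 1, this gives the three terms of $L$. ∎

## D PROOFS OF THE THEOREMS

### D.1 Proof of Theorem B

**Step 1: induction over generations.** Put $\eta_t:=\ell^{C_1}\delta A_t$ and $\bar\eta:=\sup_{t\le T}\eta_t$, where $C_1\ge4$ is fixed below. We prove $H(t,\eta_t)$ for all $t\le T$.

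Suppose that it holds at all earlier times. Take $E\in\mathcal B$, work in the frame at a point of $E$, and put $\sigma_t:=M_t-\gamma$. By (1),
$$\sigma_t=p_t\sigma_0+\sum_{s<t}p_{t,s}(L*\sigma_s+R_s),$$
and therefore
$$\sigma_t=\mathbf E\Big[L^{*N_t}*\sigma_0+\sum_{j=1}^{N_t}L^{*(j-1)}*R_{s_j}\Big].$$
By (8) and Proposition 4.1(ii), lineages with $N_t>J$ contribute $O(1/n)$ to $\sigma_t(E)$. The other lineages involve only translates of $E$ by at most $2J$, to which Lemma C.1 applies.

By the Markov property,
$$\mathbf E[\Lambda^jA_{s_j};N_t\ge j]=\mathbf E[\Lambda^{N_t};N_t\ge j]\le A_t .$$
We sum this over $j\le J$ and use $\eta_s^{1+\beta}\le\bar\eta^\beta\ell^{C_1}\delta A_s$ and $1/n\le\eta_t^2$. This gives
$$\sigma_t(E)=\mathbf E\big[(L^{*N_t}*\sigma_0)(E);\,N_t\le J\big]+\tilde O(\bar\eta^\beta\eta_t). \tag{19}$$

By (9), the first term is $\tilde O(\delta A_t)$. Also $|\mu_0(E)-\gamma(E)|\le C\delta$. Hence
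$$D(M_t)\le\ell^{C_2}\delta A_t+\ell^{C_2}\bar\eta^\beta\eta_t ,$$
where $C_2$ does not depend on $C_1$ or $t$. Take $C_1=C_2+4$, and take the exponent in (6) so large that $\bar\eta\le\ell^{-3}$ and $\ell^{C_2}\bar\eta^\beta\le1/2$. Then $D(M_t)\le\eta_t$. Since $\eta_t$ is nondecreasing, $H(t,\eta_t)$ follows. The same argument covers $t=0$.

One more use of Lemma C.1 turns (19) into
$$(\nu_t-\gamma)(E)=(P_t*\sigma_0)(E)+\tilde O(\bar\eta^\beta\eta_t),\qquad P_t:=\mathbf E\big[L^{*(N_t+1)};N_t\le J\big], \tag{20}$$
for $E\in\mathcal B$ within a bounded distance of the origin.

**Step 2: scales below $h$.** Let $Q$ be a cube. Work in the frame at its centre, and suppose that its side there is $w\in[cr,C]$. We estimate both sides of (12).

Fix a slot $i$ and companions $z_1,\dots,z_{K-1}$. Only companions in a bounded region matter. Put
$$F(x_i):=1_{T_\rho}(x)\int_{\Delta_i}1_Q(u\cdot x)\,du .$$
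The integral is the volume of a polytope whose defining coefficients are polynomial in $x$. So $F$ is semi-algebraic of bounded complexity, and its level sets are simple. Since $u_i\ge1/K$, we have $\gamma(F)\le Cw^d$.

Let $d_l$ be the distance from $z_l$ to the linear span of $z_1,\dots,z_{l-1}$. The ratios $v_l\in[0,1]$ of the companions' weights to $u_i$ have a bounded joint density. The condition $u\cdot x\in Q$ confines $\sum_lv_lz_l$ to a ball of radius $Cw$. Fix the $v_l$ with $l>\bar\kappa$ and use the Gram–Schmidt basis. Then $v_{\bar\kappa},\dots,v_1$ are confined, one after another, to intervals of length $Cw/d_l$. Thus
$$F\le\bar F:=C\prod_{l=1}^{\bar\kappa}\min(1,w/d_l).$$
Integrating (11) over the level sets of $F$, and using Cauchy–Schwarz, gives
$$|\sigma_t(F)|\lessapprox\eta_tw^d+\sqrt{\bar Fw^d/k}+\bar F/k .$$

Each span in $\bar F$ has codimension at least three. By (11), its $v$-neighbourhood in the bounded region has $M_t$-mass $\tilde O(v^3+1/k)$. Integrating the companions in reverse order therefore gives $\int\bar F\lessapprox w^{\bar\kappa}$. With (12) and (13),
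$$|(\nu_t-\gamma)(Q)|\lessapprox\eta_tw^d+\sqrt{w^{d+\bar\kappa}/k}+w^{\bar\kappa}/k\lessapprox w^d(\eta_t+r/w). \tag{21}$$
The last step uses $1/k=r^{d-\bar\kappa}$ and $d-\bar\kappa\ge2$. The same bound holds with $\mu_0$ in place of $\gamma$.

Return to the original units. Let $\phi$ be $1$-Lipschitz, and let $\psi_h$ be a smooth radial mollifier supported in $B(0,h)$. The function $\phi-\phi*\psi_h$ is $2$-Lipschitz and bounded by $h$. Telescope its averages over dyadic cubes, from side of order $h$ down to side of order $hr$. By (21), the level of side $hw$ contributes $\tilde O(hw(\eta_t+r/w))$. What remains below the last level contributes $O(hr)$. Hence
$$|(\nu_t-\mu_0)(\phi-\phi*\psi_h)|\lessapprox h(\eta_t+r). \tag{22}$$

**Step 3: scales above $h$.** Let $V_s$ be the flux that carries each base to its synthetic point at generation $s$. That is, $V_s$ is the vector measure obtained by averaging
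$$(u\cdot x-x_1)\int_0^1\delta_{x_1+v(u\cdot x-x_1)}\,dv$$
over tuples and weights. Then
$$(\nu_s-M_s)(\phi*\psi_h)=\int_{\mathbb T^d}\nabla\phi\cdot(V_s*\psi_h).$$

In the frame at $x_0$, the value $(V_s*\psi_h)(x_0)$ is $\rho_0(x_0)$ times the integral of a function $\Phi(x_1,\dots,x_K)$ against the measure on tuples. The function $\Phi$ is smooth, and it is odd under $x\mapsto-x$. Only a bounded region matters, so after an even cutoff it has compact support and bounded derivatives.

By (10), replacing the measure on tuples by $1_{T_1}M_s^{\otimes K}$ costs $O(\eta_s)$. In each variable, $\Phi$ is an integral of indicators of orthants against its mixed derivative of order $d$. So (11) lets us replace $M_s$ by $\gamma$ in one variable at a time, at a cost $\tilde O(\eta_s)$. The integral against $1_{T_1}\gamma^{\otimes K}$ vanishes by symmetry. Thus $\|V_s*\psi_h\|_\infty\lessapprox h\eta_s$.

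By (1), $\nu_t-\hat\mu_n=\mathbf E\sum_{j=0}^{N_t}(\nu_{s_j}-M_{s_j})$. By (8), $\mathbf EN_t\le J+1$. Therefore
$$|(\nu_t-\hat\mu_n)(\phi*\psi_h)|\lessapprox h\eta_t. \tag{23}$$

Finally, $|(\hat\mu_n-\mu_0)(\phi*\psi_h)|\le\|(\hat\mu_n-\mu_0)*\psi_h\|_{\dot H^{-1}}$. The mean square of this norm is at most
$$\frac Cn\sum_{\xi\in\mathbb Z^d\setminus\{0\}}\frac{|\hat\psi_h(\xi)|^2}{|\xi|^2}\le\frac{Ch^{2-d}}n=\frac{Ch^2}k .$$
So the norm is at most $\ell hk^{-1/2}$ with high probability. Adding (22) and (23), and taking the supremum over $\phi$, proves (i).

**Step 4: the lower bound.** Under (3) we have $\delta\le Ck^{-1/2}$. Choose $\xi$ with $|\mathbf E\,m(\xi)^{N_t+1}|\ge\varepsilon A_t$. For $K=2$, Proposition 4.1(iii) provides such a $\xi$. Necessarily $|m(\xi)|\ge\varepsilon$, so $|\xi|\le C$.

Let $B_x:=B(x,c_*h)$, where $c_*$ is a small constant. If $|\iota|\le1$, the function $y\mapsto h^{1-d}\int\iota(x)1_{B_x}(y)\,dx$ is $C$-Lipschitz. Taking $\iota(x)$ to be the sign of $(\nu_t-\mu_0)(B_x)$ gives
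$$W_1(\nu_t,\mu_0)\ge ch\int_{\mathbb T^d}q^{-1}|(\nu_t-\mu_0)(B_x)|\,dx. \tag{24}$$

Work in the frame at $x$ and put $F_x(y):=P_t(B_x-y)$. By (20), the integrand in (24) equals $|S_x|+\tilde O(\bar\eta^\beta\eta_t)$. Here $S_x$ is a deterministic constant plus $k^{-1}\sum_{i\le n}F_x(X_i)$, and the $X_i$ are the sample points.

The function $F_x$ is supported in $B(0,CJ)$ and satisfies $\|F_x\|_\infty\lessapprox A_t$. For small $c_*$, the Fourier transform of $1_{B_x}$ at $\xi$ is bounded away from zero. With (8), this gives $|\hat F_x(\xi)|\ge cA_t$. Cauchy–Schwarz then gives $\|F_x\|_2\ge cJ^{-d/2}A_t$.

The support of $F_x$ has probability $o(1)$, so $\mathrm{Var}\,F_x(X_1)\ge cq\|F_x\|_2^2$. The standard deviation of $S_x$ therefore satisfies
$$\varsigma_x\ge cJ^{-d/2}k^{-1/2}A_t .$$
By the Berry–Esseen theorem,
$$\mathbb P\big(|S_x|\le\varsigma_x/\ell\big)\le\frac C\ell+\frac{C\|F_x\|_\infty}{k\varsigma_x}\le\frac{C}{\ell}.$$
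By Markov's inequality, with high probability $|S_x|>\varsigma_x/\ell$ on at least half of the torus.

Increase the exponent in (6) until the error $\tilde O(\bar\eta^\beta\eta_t)$ is below $\varsigma_x/(2\ell)$. This is possible because $\eta_t\le C\ell^{C_1}k^{-1/2}A_t$. Now (24) proves (ii). ∎

### D.2 Proofs of Theorem A and Corollary 3.1

For the fixed-share schedule, $N_t$ is a geometric variable truncated at $t$. So $A_t$ is nondecreasing, and for $\lambda z\ne1$
$$\mathbf Ez^{N_t}=\frac{1-\lambda}{1-\lambda z}+\frac{\lambda(1-z)}{1-\lambda z}(\lambda z)^t. \tag{25}$$

If $\lambda\Lambda<1$, choose $\varepsilon$ with $\lambda(\Lambda+\varepsilon)<1$. Then (6) holds with $T=\infty$, and $A_t$ is bounded. Since $k^{-1/2}\le r$, Theorem B(i) gives (4).

If $\lambda\Lambda>1$, then $A_t\asymp(\lambda\Lambda)^t$. Evaluate (25) at $z=m(0)=1$ and at whichever of $\pm\Lambda$ the function $m$ attains. This shows that $\max_\xi|\mathbf E\,m(\xi)^{N_t+1}|\ge cA_t$. For small $\varepsilon$, the second condition in (6) holds for all $t\le\log k/\log(\lambda\Lambda)$, because $N_t\le t$.

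Let $t_n$ be the last $t$ at which the third condition in (6) holds. Under (3) we have $\delta\asymp k^{-1/2}$. So $t_n$ has the stated form, and $k^{-1/2}A_{t_n}\ge c\ell^{-C}$. Theorem B now gives Theorem A(ii).

For the accumulating schedule, $(t+1)M_t=tM_{t-1}+\nu_{t-1}$. Hence, for fixed $z>1$,
$$\mathbf Ez^{N_t}=\prod_{s=1}^t\frac{s+z}{s+1}\asymp t^{z-1}.$$
For small $\varepsilon$, (6) therefore holds on the stated range of $t$, and Corollary 3.1 follows from Theorem B. ∎
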